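# A strongly convergent projection method with regularity-dependent rates for equilibrium problems and asymptotically quasi-φ-nonexpansive mappings in the intermediate sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of a generalized equilibrium problem and of fixed point problems for countably many closed asymptotically quasi-φ-nonexpansive mappings in the intermediate sense, with known error terms. In smooth, locally uniformly convex, superreflexive spaces, our method converges strongly to the generalized projection of the starting point onto the solution set, assumed nonempty. Neither asymptotic regularity nor boundedness of that set is needed.

The method also profits from regularity of the solution. Suppose that the space has an equivalent $q$-uniformly convex norm, and that the limit is known to lie within $R(d+1)^{-s}$ of given nested $d$-dimensional affine subspaces through the starting point. Then the residual after $t$ rounds of evaluations is $O(t^{-s-1/q})$. The residual is a distance to separating half-spaces, and in Hilbert spaces it controls the usual norm residual. We obtain a corresponding rate for every nonincreasing sequence of approximation errors. For one quasi-φ-nonexpansive mapping on $\ell^q$, $2\le q<\infty$, with the coordinate subspaces, all these rates are optimal up to a constant factor in $t$, even among randomized methods. Only evaluations are counted, not the cost of the auxiliary projections and integrals.

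**Keywords:** equilibrium problem; asymptotically quasi-φ-nonexpansive mapping; generalized projection; rate of convergence; Grünbaum's inequality

## 1 Introduction

Equilibrium problems include variational inequalities, convex minimization and saddle point problems [1]. Projection methods are a standard way to approximate their solutions in norm when fixed point constraints are also present.

Qing and Lv [2, Theorem 3.1] stated a theorem of this kind for finitely many closed, asymptotically regular mappings that are asymptotically quasi-φ-nonexpansive in the intermediate sense. Their space is uniformly smooth and strictly convex with the Kadec-Klee property, and their solution set is bounded. Related theorems cover weaker smoothness, infinite families and Bregman distances [3-8]. As far as we know, none of them says how many evaluations produce an approximate solution of prescribed accuracy.

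In function spaces the solution is often smoother than a typical element of the space. The usual projection methods cannot use this information. In Hilbert space, their worst-case residual after $t$ evaluations is at least of order $t^{-1/2}$ even if the solution lies on a known line (Remark 3.7).

This paper gives a method that converges strongly to the same point as in [2], under weaker hypotheses, and whose residual decreases at a rate determined by a given bound on the approximation errors of the solution. The mappings need not be Lipschitz continuous, compact or demiclosed, and no error bound is assumed. The main tool is a Grünbaum-type inequality for weighted averages of metric projections.

Section 2 contains the definitions and lemmas. Section 3 contains the convergence theorem, the rates, a matching lower bound in $\ell^q$, and the Hilbert space case.

## 2 Preliminaries

Let $E$ be a real reflexive, strictly convex and smooth Banach space. The normalized duality mapping $J:E\to E^*$ is then bijective and norm-to-weak continuous. The functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies

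$$\phi(x,y)\ge(\|x\|-\|y\|)^2,\tag{2.1}$$

$$\phi(z,u)=\phi(z,y)+\phi(y,u)+2\langle z-y,Jy-Ju\rangle.\tag{2.2}$$

For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$ [9].

The space has the *Kadec-Klee property* if $u_n\rightharpoonup x$ and $\|u_n\|\to\|x\|$ imply $u_n\to x$. It is *locally uniformly convex* if $\|u_n\|\to\|x\|$ and $\|x+u_n\|\to2\|x\|$ imply $u_n\to x$. The second property implies the first, as well as strict convexity. The next lemma is standard.

**Lemma 2.1** *(i) If $E$ is locally uniformly convex and $\phi(x,u_n)\to0$, then $u_n\to x$.*

*(ii) If $E$ has the Kadec-Klee property and a Fréchet differentiable norm, then $E$ is locally uniformly convex.*

*Proof* The case $x=0$ is trivial in both parts, so let $x\ne0$.

(i) By (2.1), $\|u_n\|\to\|x\|$, and hence $\langle x,Ju_n\rangle\to\|x\|^2$. Since $\|x+u_n\|\|u_n\|\ge\langle x+u_n,Ju_n\rangle\to2\|x\|^2$, we get $\|x+u_n\|\to2\|x\|$.

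(ii) Let $\|u_n\|\to\|x\|$ and $\|x+u_n\|\to2\|x\|$. Take unit functionals $v_n$ norming $x+u_n$. Both $\langle x,v_n\rangle$ and $\langle u_n,v_n\rangle$ tend to $\|x\|$. Šmulyan's criterion gives $v_n\to Jx/\|x\|$, so $\langle u_n,Jx\rangle\to\|x\|^2$. By strict convexity, $x$ is the only weak cluster point of $\{u_n\}$. The Kadec-Klee property gives $u_n\to x$. □

Let $2\le q<\infty$. We say that $E$ *has exponent $q$* if there is an equivalent norm $|\cdot|$ for which $\psi=|\cdot|^q$ satisfies

$$\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\frac12\|x-y\|^q,\qquad x,y\in E.\tag{2.3}$$

We then fix $\psi$, a constant $B$ with $\psi\le B\|\cdot\|^q$, and an integer $\kappa\ge6+9\cdot8^qB$.

**Remark 2.2** By Pisier's theorem [10], every superreflexive space has some exponent $q$. This applies in particular to uniformly smooth spaces. Hence every space allowed in [2] is smooth, locally uniformly convex and has an exponent. Hilbert spaces have exponent $2$, and $L^p$, $1<p<\infty$, has exponent $\max\{p,2\}$ [11].

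Let $C\subset E$ be nonempty, closed and convex. We use the following conditions on $f:C\times C\to\mathbb R$, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Let $A:C\to E^*$ be monotone and hemicontinuous, that is, weakly continuous along segments. Inverse-strongly monotone mappings are examples. Then $g(x,y)=f(x,y)+\langle y-x,Ax\rangle$ also satisfies (A1)-(A4). Put

$$EP(f,A)=\{p\in C:g(p,z)\ge0\text{ for all }z\in C\}.$$

**Lemma 2.3** [1, 12] *We have $EP(f,A)=\{p\in C:g(z,p)\le0\text{ for all }z\in C\}$, and this set is closed and convex. For $r>0$ and $y\in E$ there is a unique $u=S_ry\in C$ such that*

$$g(u,z)+\frac1r\langle z-u,Ju-Jy\rangle\ge0,\qquad z\in C.$$

*Moreover, $\phi(p,S_ry)\le\phi(p,y)$ for $p\in EP(f,A)$.*

Let $T:C\to C$ have a nonempty fixed point set $F(T)$. It is *closed* if its graph is norm closed, and *asymptotically regular* if $T^{k+1}x-T^kx\to0$ uniformly on bounded sets. It is *asymptotically quasi-φ-nonexpansive in the intermediate sense* [3] if there are $\xi_k\in[0,\infty]$ with $\xi_k\to0$ and

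$$\phi(p,T^kx)\le\phi(p,x)+\xi_k,\qquad p\in F(T),\ x\in C.\tag{2.4}$$

It is *quasi-φ-nonexpansive* if one can take $\xi_k=0$ for all $k$. We set $T^0=\mathrm{Id}$ and $\xi_0=0$.

Next we define the points at which the mappings will be evaluated. Assume that $E$ has exponent $q$. For a nonempty closed convex set $K$ and $h\in E$, let $P_Kh$ minimize $\psi(\cdot-h)$ on $K$, and let $D_K(h)$ be the minimum. Put $D_\emptyset=\infty$. Applying (2.3) to $z-h$ and $P_Kh-h$ gives

$$\psi(z-h)\ge D_K(h)+\|z-P_Kh\|^q,\qquad z\in K.\tag{2.5}$$

Since $D_K^{1/q}$ is the $|\cdot|$-distance to $K$, the choice $z=P_Kh'$ with $h'\to h$ shows that $P_K$ is continuous.

An *anchor distribution* $\pi$ is the image of the uniform probability on a finite-dimensional convex body under an affine map into $E$. Point masses are included. Given $\pi$ and $\varepsilon>0$, put $\lambda=3(2/\varepsilon)^q$ and

$$Z(K)=\int e^{-\lambda D_K(h)}\,d\pi(h),\qquad b_{\pi,\varepsilon}(K)=\frac1{Z(K)}\int P_Kh\;e^{-\lambda D_K(h)}\,d\pi(h).$$

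The functional $Z$ is increasing in $K$ and at most $1$, and $b_{\pi,\varepsilon}(K)\in K$. For $p\in E$ put

$$\Lambda_{\pi,\varepsilon}(p)=-\log Z(\{p\})=-\log\int e^{-\lambda\psi(p-h)}\,d\pi(h).$$

**Lemma 2.4** *Let $K'\subset K$ be nonempty closed convex sets, and let $b=b_{\pi,\varepsilon}(K)$. If $\operatorname{dist}(b,K')\ge\varepsilon$, then $Z(K')\le e^{-1/3}Z(K)$.*

*Proof* By separation, there is a unit functional $v$ such that $\langle z,v\rangle\le c-\varepsilon$ on $K'$, where $c=\langle b,v\rangle$. For $s\in\mathbb R$ let

$$K^s=\{z\in K:\langle z,v\rangle\ge s\},\qquad G(s)=Z(K^s)/Z(K).$$

Since $K$ and $\psi$ are convex, $(s,h)\mapsto D_{K^s}(h)$ is jointly convex. Prékopa's theorem [13] states that marginals of log-concave functions are log-concave. Applied on the convex body that defines $\pi$, it shows that $-\log G$ is convex, with values in $[0,\infty]$.

Let $\mu$ be the probability measure $Z(K)^{-1}e^{-\lambda D_K}\pi$. Put $X(h)=\langle P_Kh,v\rangle$ and $Q(s)=\mu\{X\ge s\}$, so that $\int X\,d\mu=c$. If $X(h)\ge s$, then $D_{K^s}(h)=D_K(h)$. Therefore $G\ge Q$.

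For any real random variable, $\mu\{Q(X)\le u\}\le u$ when $0\le u\le1$. Thus Jensen's inequality gives

$$-\log G(c)\le\int-\log G(X)\,d\mu\le\int-\log Q(X)\,d\mu\le\int_0^\infty e^{-u}\,du=1.$$

That is, $Z(K^c)\ge e^{-1}Z(K)$.

If $X(h)\ge c-\varepsilon/2$, then $P_Kh$ is at distance at least $\varepsilon/2$ from $K'$. Otherwise it is at distance at least $\varepsilon/2$ from $K^c$. Since $\lambda(\varepsilon/2)^q=3$, inequality (2.5) gives in either case

$$e^{-\lambda D_{K'}(h)}+e^{-\lambda D_{K^c}(h)}\le(1+e^{-3})e^{-\lambda D_K(h)}.$$

Integration yields $Z(K')/Z(K)\le1+e^{-3}-e^{-1}<0.7<e^{-1/3}$. □

**Remark 2.5** Lemma 2.4 is modeled on Grünbaum's inequality [14], which underlies the center-of-gravity method of Levin and Newman (see [15]). The functional $Z$ is a weighted version of the generalized Wills functional [16]. Volumes and centroids of enlarged convex sets serve a similar purpose in the finite-dimensional cutting-plane methods of Gollapudi *et al.* [17].

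To describe regularity, fix $x_0\in E$ and subspaces $\{0\}=V_0\subset V_1\subset\cdots$ with $\dim V_d\le d$. A *profile* is a nonincreasing sequence $a=(a_d)_{d\ge0}$ of nonnegative numbers with $a_0>0$. It need not tend to zero. Define

$$\mathcal A(a)=\{p\in E:\operatorname{dist}(p-x_0,V_d)\le a_d\text{ for all }d\ge0\}$$

and, for $m>0$,

$$\rho_a(m)=\min\Big\{\rho>0:\sum_{d\ge0}\log_2^+\frac{a_d}\rho\le m\Big\},\qquad\varepsilon_a(m)=\rho_a(m)\,m^{-1/q}.\tag{2.6}$$

The minimum exists by monotone convergence and lies in $[2^{-m}a_0,a_0]$. Thus $\varepsilon_a(m)$ decreases to $0$. If $\rho\ge\rho_a(m)$, then the numbers $N_l=\#\{d:a_d>2^l\rho\}$, $l\ge1$, satisfy

$$N_1\ge N_2\ge\cdots,\qquad\sum_{l\ge1}N_l\le m,\qquad a_{N_l}\le2^l\rho.\tag{2.7}$$

Indeed, each $d$ is counted at most $\log_2^+(a_d/\rho)$ times.

Estimating the sum in (2.6) gives the following examples.

| Profile $a_d$ | $\varepsilon_a(m)$ as $m\to\infty$ |
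|---|---|
| $R$ | $Rm^{-1/q}$ |
| $R(d+1)^{-s}$, $s>0$ | $\Theta(m^{-s-1/q})$ |
| $R\exp(-d^\gamma)$, $\gamma>0$ | $\exp(-\Theta(m^{\gamma/(1+\gamma)}))$ |
| $R$ for $d<D$, then $0$ | $R\,2^{-m/D}m^{-1/q}$ |

The second row covers balls of the periodic Sobolev space $W^{\sigma,p}(\mathbb T^k)$ in $L^p(\mathbb T^k)$, with trigonometric subspaces and $s=\sigma/k$.

The next lemma is a probabilistic form of the multiscale argument behind Lorentz's entropy estimates for approximation classes [18].

**Lemma 2.6** *Let $\varepsilon,m>0$ and $\rho=\varepsilon m^{1/q}$. Let $d_1\ge d_2\ge\cdots$ be nonnegative integers with finite sum $D$. Let $\pi$ be the distribution of $x_0+\sum_{l\ge1}h_l$, where the $h_l$ are independent and $h_l$ is uniform on the ball of radius $6\cdot2^l\rho$ about $0$ in $V_{d_l}$. Then $\pi$ is an anchor distribution. If*

$$\operatorname{dist}(p-x_0,V_{d_l})\le2^l\rho\quad\text{for all }l\ge1,$$

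*then $3\Lambda_{\pi,\varepsilon}(p)<\kappa\max\{D,m\}$.*

*Proof* Only finitely many of the balls are nontrivial, and their product is a convex body. This proves the first claim.

Choose $v_l\in V_{d_l}$ with $\|p-x_0-v_l\|\le2^l\rho$. Put $s_l=\sum_{j\ge l}h_j\in V_{d_l}$, and let $\mathcal E_l$ be the event $\|s_l-v_l\|\le2^l\rho$. It is certain when $d_l=0$.

On $\mathcal E_{l+1}$, the vector $v_l-s_{l+1}\in V_{d_l}$ has norm at most $(1+2+2)2^l\rho$. The ball of radius $2^l\rho$ about it in $V_{d_l}$ therefore lies in the support of $h_l$. Hence $\mathbb P(\mathcal E_l\mid\mathcal E_{l+1})\ge6^{-d_l}$, and $\mathbb P(\mathcal E_1)\ge6^{-D}$.

On $\mathcal E_1$ we have $\|p-x_0-s_1\|\le4\rho$. Consequently,

$$\Lambda_{\pi,\varepsilon}(p)\le D\log6+\lambda B(4\rho)^q=D\log6+3\cdot8^qBm.$$

The claim follows because $\log6<2$. □

## 3 Main results

Let $\{T_i\}_{i\in I}$ be a finite or countable family of self-mappings of $C$, each asymptotically quasi-φ-nonexpansive in the intermediate sense. Put

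$$\Omega=EP(f,A)\cap\bigcap_{i\in I}F(T_i).$$

As in [2], the error terms $\xi_{i,k}$ are assumed to be known. We use (2.4) only for $p\in\Omega$. For $n\ge1$ choose:

- numbers $\varepsilon_n>0$ with $\varepsilon_n\to0$, and numbers $r_n$ with $\inf_nr_n>0$;
- increasing finite sets $I_n$ with union $I$, taking $I_n=I$ if $I$ is finite;
- integers $k_n\ge0$ and numbers $\eta_n\in[0,\varepsilon_n^2]$ with $\xi_{i,k_n},\xi_{i,k_n+1}\le\eta_n$ for $i\in I_n$;
- anchor distributions $\pi_n$ and positive integers $m_n$.

Such $k_n$ and $\eta_n$ always exist. For quasi-φ-nonexpansive mappings we take $k_n=0$ and $\eta_n=0$.

A *test* of $y\in C$ at stage $n$ is the computation of

$$U_n(y)=\{S_{r_n}y\}\cup\{T_i^{k_n}y,\ T_i^{k_n+1}y:i\in I_n\}.$$

Like one step of [2], it takes one resolvent and one finite orbit of each mapping. It produces the closed convex set

$$H_n(y)=\{z\in E:\phi(z,u)\le\phi(z,y)+\eta_n\text{ for all }u\in U_n(y)\}\supset\Omega.$$

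By (2.2), the inequality belonging to $u$ can be written as

$$2\langle y-z,Jy-Ju\rangle\ge\phi(y,u)-\eta_n.\tag{3.1}$$

We call $y$ an *$\varepsilon_n$-solution* if it is within distance $\varepsilon_n$ of each of these half-spaces. Equivalently,

$$\phi(y,u)\le\eta_n+2\varepsilon_n\|Jy-Ju\|,\qquad u\in U_n(y).\tag{3.2}$$

For $y$ in a bounded set and $\Omega\neq\emptyset$, the points $u$ are bounded, so (3.2) gives $\phi(y,u)=O(\varepsilon_n)$. In a Hilbert space it gives $\|y-u\|\le3\varepsilon_n$.

Finally, put $W_n(x_0)=\emptyset$ and, for $y\ne x_0$,

$$W_n(y)=\{z\in E:\langle y-z,Jy-Jx_0\rangle\ge\varepsilon_n\|Jy-Jx_0\|\}.$$

**Theorem 3.1** *Let $E$ be a smooth, locally uniformly convex Banach space with exponent $q$, and let $C\subset E$ be nonempty, closed and convex. Let $f$ satisfy (A1)-(A4), and let $A:C\to E^*$ be monotone and hemicontinuous. Let each $T_i:C\to C$ be closed and asymptotically quasi-φ-nonexpansive in the intermediate sense, and assume that $\Omega\ne\emptyset$. With $x_0\in E$ and parameters as above, define*

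$$C_1=C,\qquad w_n=\Pi_{C_n}x_0,\qquad C_{n+1}=C_n\cap H_n(w_n).\tag{3.3}$$

*At stage $n$, start from $K_0=C_n$. For $j=0,\dots,m_n-1$, as long as $K_j\ne\emptyset$, put*

$$y_j=b_{\pi_n,\varepsilon_n}(K_j),\qquad K_{j+1}=\begin{cases}K_j\cap W_n(y_j)&\text{if }y_j\text{ is an }\varepsilon_n\text{-solution},\\K_j\cap H_n(y_j)&\text{otherwise.}\end{cases}\tag{3.4}$$

*Among the $y_j$ that are $\varepsilon_n$-solutions, let $x_n$ be one with the least value of $\phi(\cdot,x_0)$. If there is none, let $x_n=w_n$. Stage $n$ thus uses at most $m_n+1$ tests. Then:*

*(a) $\Omega$ is closed and convex, and $\{w_n\}$ converges strongly to $x^*=\Pi_\Omega x_0$.*

*(b) If $m_n>3\Lambda_{\pi_n,\varepsilon_n}(p)$ for some $p\in\Omega$, then $x_n$ is an $\varepsilon_n$-solution.*

*(c) If $m_n>3\Lambda_{\pi_n,\varepsilon_n}(x^*)$ for all large $n$, then $\{x_n\}$ converges strongly to $x^*$, and $\phi(x_n,x_0)\le\phi(x^*,x_0)+O(\varepsilon_n)$.*

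*Proof* First, we show that $\Omega$ is closed and convex. Closedness follows from Lemma 2.3 and the closedness of the $T_i$. Let $z$ be a convex combination of two points of $\Omega$. The function $\phi(\cdot,T_i^kz)-\phi(\cdot,z)$ is affine and is at most $\xi_{i,k}$ on $\Omega$. Hence $\phi(z,T_i^kz)\le\xi_{i,k}$, and $T_i^kz\to z$ by Lemma 2.1. Since also $T_i(T_i^kz)\to z$, we get $T_iz=z$. Lemma 2.3 gives $z\in EP(f,A)$.

Next, the sets $C_n$ are closed, convex and decreasing, and they contain $\Omega$. Put $C_\infty=\bigcap_nC_n$ and $w=\Pi_{C_\infty}x_0$. We claim that

$$z_n\in C_n,\quad\limsup_n\phi(z_n,x_0)\le\phi(w,x_0)\quad\Longrightarrow\quad z_n\to w.\tag{3.5}$$

Such a sequence is bounded by (2.1). Each weak cluster point $z$ lies in $C_\infty$ and satisfies $\phi(z,x_0)\le\phi(w,x_0)$, so $z=w$. Thus $z_n\rightharpoonup w$ and $\phi(z_n,x_0)\to\phi(w,x_0)$. It follows that $\|z_n\|\to\|w\|$, and the Kadec-Klee property proves (3.5). In particular, $w_n\to w$.

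Now we prove that $w\in\Omega$. For any choice of $u_n\in U_n(w_n)$, the inclusion $w\in H_n(w_n)$ gives

$$\phi(w,u_n)\le\phi(w,w_n)+\eta_n\to0.$$

So $u_n\to w$ by Lemma 2.1. For fixed $i$, this shows that $T_i^{k_n}w_n\to w$ and $T_i(T_i^{k_n}w_n)\to w$. Since $T_i$ is closed, $T_iw=w$.

For $u_n=S_{r_n}w_n$ and $z\in C$, monotonicity gives

$$g(z,u_n)\le\frac1{r_n}\langle z-u_n,Ju_n-Jw_n\rangle.$$

The right side tends to $0$, because $z-u_n$ converges in norm and $Ju_n-Jw_n\rightharpoonup0$. By (A4), $g(z,w)\le0$, so $w\in EP(f,A)$. Thus $w\in\Omega\subset C_\infty$, which implies $w=x^*$. This proves (a).

To prove (b), observe that each point of $K_{j+1}$ is at distance at least $\varepsilon_n$ from $y_j$. In the first case of (3.4), this follows from the definition of $W_n$. In the second, it follows from (3.1) and the failure of (3.2).

Let $p\in\Omega$ satisfy $m_n>3\Lambda_{\pi_n,\varepsilon_n}(p)$. We have $p\in K_0$. If $p$ were never removed, all $m_n$ steps would be performed, and Lemma 2.4 would give

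$$e^{-\Lambda_{\pi_n,\varepsilon_n}(p)}=Z(\{p\})\le Z(K_{m_n})\le e^{-m_n/3}.$$

This is a contradiction. Since $p$ belongs to every $H_n(y_j)$, we conclude that

$$\text{some }y_j\text{ is an }\varepsilon_n\text{-solution with }p\notin W_n(y_j).\tag{3.6}$$

This proves (b).

Finally, apply (3.6) to $p=x^*$, and call the resulting point $y$. By (2.2) and the definition of $W_n(y)$,

$$\phi(y,x_0)\le\phi(x^*,x_0)+2\langle y-x^*,Jy-Jx_0\rangle\le\phi(x^*,x_0)+2\varepsilon_n\|Jy-Jx_0\|.$$

This also holds if $y=x_0$. By (2.1), $\|Jy-Jx_0\|\le\phi(y,x_0)^{1/2}+2\|x_0\|$. Hence $\phi(y,x_0)$ is bounded independently of $n$, and

$$\phi(x_n,x_0)\le\phi(y,x_0)\le\phi(x^*,x_0)+O(\varepsilon_n).$$

Since $x_n\in C_n$, (3.5) gives $x_n\to x^*$. □

**Remark 3.2** The outer iteration (3.3) is a shrinking projection method in the sense of Takahashi, Takeuchi and Kubota [19]. See [20] for Banach spaces and [21] for mappings without demiclosedness. Part (a) adapts those arguments, and its proof works in every reflexive, smooth, locally uniformly convex space.

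The main contribution is the search (3.4) and the rates that follow from it. Its alternation of feasibility cuts and objective cuts is classical [15]. In convex minimization, the gain from a feasible set that is small for the ambient norm is the subject of the recent papers [22-24].

Our steps are more expensive than those of [2], since we keep earlier cuts and integrate projections. Keeping the cuts is what justifies (3.5). The proof in [2] places a weak cluster point in each of its sets $W_n$, although they are not nested. We do not rely on that step.

The condition in (c) can be met with no information about the solution.

**Corollary 3.3** *Under the hypotheses of Theorem 3.1, let $\pi_n$ be the point mass at $x_0$, and let $m_n\varepsilon_n^q\to\infty$. Then $x_n\to\Pi_\Omega x_0$, and $x_n$ is an $\varepsilon_n$-solution for all large $n$. In particular, this holds for every problem satisfying the hypotheses of [2, Theorem 3.1].*

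*Proof* Here $\Lambda_{\pi_n,\varepsilon_n}(x^*)=3\cdot2^q\psi(x^*-x_0)\varepsilon_n^{-q}=o(m_n)$. The last statement follows from Remark 2.2. □

Next, we turn regularity into a rate.

**Corollary 3.4** *Under the hypotheses of Theorem 3.1, let $a$ be a profile. Take $\varepsilon_n=\varepsilon_a(2^n)$ and $m_n=\kappa2^n$. Let $\pi_n$ be the distribution of Lemma 2.6 with $m=2^n$, $\rho=\rho_a(2^n)$ and $d_l=\#\{d:a_d>2^l\rho\}$. Then $x_n$ is obtained after at most $(\kappa+1)2^{n+1}$ tests in total, and:*

*(i) if $\Omega\cap\mathcal A(a)\ne\emptyset$, then every $x_n$ is an $\varepsilon_n$-solution;*

*(ii) if $\Pi_\Omega x_0\in\mathcal A(a)$, then in addition $x_n\to\Pi_\Omega x_0$.*

*Proof* By (2.7) and Lemma 2.6, $3\Lambda_{\pi_n,\varepsilon_n}(p)<m_n$ for every $p\in\mathcal A(a)$. Apply Theorem 3.1 and sum $m_j+1$ over $j\le n$. □

Thus $t\ge4\kappa+4$ tests give accuracy $\varepsilon_a(t/(4\kappa+4))$ or better. The constant $\kappa$ depends only on the space.

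If only an approximate solution is wanted, the profile need not be known. We do not claim strong convergence of the points produced in the next corollary.

**Corollary 3.5** *Under the hypotheses of Theorem 3.1, fix a stage $n$, write $\varepsilon=\varepsilon_n$, and let $\beta\in\{1,2\}$. For $m=1,2,4,\dots$, run (3.4) afresh for $\kappa\sum_ld_l$ steps, using the distribution of Lemma 2.6 with $d_l=\lfloor m/l^\beta\rfloor$. Stop at the first $\varepsilon$-solution.*

*(i) Let $\beta=1$. For every profile $a$ with $\Omega\cap\mathcal A(a)\ne\emptyset$ and every integer $M\ge1$ with $\varepsilon_a(M)\le\varepsilon$, the searches use at most $4\kappa M(1+\log(2M))$ tests.*

*(ii) Let $\beta=2$. If $\Omega$ meets $\mathcal A(a)$ for $a_d=R(d+1)^{-s}$, where $R,s>0$, they use at most $8\kappa\lceil(c_sR/\varepsilon)^{1/(s+1/q)}\rceil$ tests. Here $c_s=\sup_{l\ge1}l^{2s}2^{-l}$.*

*Proof* In (ii), let $M$ denote the ceiling in the stated bound. We show in both cases that a search with $m\ge M$ succeeds. Put $\rho=\varepsilon m^{1/q}$. Since $\sum_ld_l\ge d_1=m$, Lemma 2.6 and (3.6) reduce this to the inequalities $a_{d_l}\le2^l\rho$.

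In (i), $\rho\ge\rho_a(M)\ge\rho_a(m)$. By (2.7), $lN_l\le m$, so $N_l\le d_l$ and $a_{d_l}\le2^l\rho$. In (ii),

$$a_{d_l}\le Rl^{2s}m^{-s}\le2^lc_sRm^{-s}\le2^l\rho.$$

The values of $m$ used are therefore less than $2M$, and their sum is less than $4M$. Finally, $\sum_ld_l\le m(1+\log m)$ in (i), and $\sum_ld_l\le2m$ in (ii). □

We now show that the rate of Corollary 3.4 is optimal for every profile. Let $C=E=\ell^q$ with $2\le q<\infty$, and let $x_0=0$, $f=0$, $A=0$ and $V_d=\operatorname{span}\{e_1,\dots,e_d\}$. For one quasi-φ-nonexpansive mapping $T$, a test is a single evaluation of $T$. A *method* chooses its evaluation points and its output as arbitrary measurable functions of earlier answers and a random seed.

**Theorem 3.6** *In this setting, let $a$ be a profile and $t$ a positive integer. For every method using fewer than $t$ evaluations, there is a continuous, asymptotically regular, quasi-φ-nonexpansive mapping $T:\ell^q\to\ell^q$ with $F(T)=\{p\}\subset\mathcal A(a)$ such that, with probability at least $1/2$, the output $y$ satisfies*

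$$\|y-Ty\|>\varepsilon\quad\text{and}\quad\phi(y,Ty)>2\varepsilon\|Jy-JTy\|,\qquad\text{where }\varepsilon=\tfrac1{12}\varepsilon_a(8t).$$

*In that event, $y$ is not an $\varepsilon$-solution.*

*Proof* As in lower bounds for convex minimization [15, 25], we hide a string of signs that can only be discovered in order. Put

$$L=4t,\qquad\rho=\tfrac12\rho_a(8t),\qquad\delta=\tfrac16\rho L^{-1/q}>\varepsilon.$$

First, we construct the fixed point. The number of integer pairs $(l,j)$ with $l\ge0$, $j\ge1$ and $4^l\rho<a_{j-1}$ is at least $\frac12\sum_d\log_2^+(a_d/\rho)>L$. Choose $L$ distinct such pairs $(l_i,j_i)$, ordered so that $l_1\ge\cdots\ge l_L$. For $\sigma\in\{-1,1\}^L$ put

$$\alpha_i=\tfrac92\,4^{l_i}\delta,\qquad p=\sum_{i=1}^L\sigma_i\alpha_ie_{j_i}.$$

The terms with a given value $l_i=l$ occupy distinct coordinates. Any sum of them therefore has norm at most $\frac92\,4^l\delta L^{1/q}=\frac34\,4^l\rho$. A term with $j_i>d$ has $4^{l_i}\rho<a_d$. Summing a geometric series gives $\operatorname{dist}(p,V_d)\le a_d$, so $p\in\mathcal A(a)$.

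Write $e_j^*$ for the coordinate functionals, and define

$$s_i(x)=\sigma_i\Big\langle x-\sum_{k<i}\sigma_k\alpha_ke_{j_k},\,e_{j_i}^*\Big\rangle.$$

The later terms of $p$ in coordinate $j_i$ have distinct levels below $l_i$. Hence

$$s_i(p)\ge\tfrac23\alpha_i\ge3\delta.\tag{3.7}$$

Next, we construct $T$. Let

$$\theta_i(x)=\min\{1,\max\{0,1-s_i(x)/\delta\}\},\qquad\omega_i=\theta_i\prod_{k<i}(1-\theta_k),$$

$$\omega=\sum_i\omega_i=1-\prod_i(1-\theta_i)\in[0,1],\qquad v=\sum_i\omega_i\sigma_ie_{j_i}^*.$$

These are continuous functions of $x$. If $\omega_i(x)>0$, then $s_i(x)<\delta$. By (3.7),

$$\langle p-x,v\rangle=\sum_i\omega_i\,(s_i(p)-s_i(x))\ge2\delta\omega\ge2\delta\|v\|.\tag{3.8}$$

Suppose that $\omega(x)>0$. Then $v\ne0$ by (3.8), and we put $\hat v=v/\|v\|$. The function

$$\gamma(\tau)=\phi\big(x,J^{-1}(Jx+\tau\hat v)\big)=\|x\|^2-2\langle x,Jx+\tau\hat v\rangle+\|Jx+\tau\hat v\|^2$$

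is strictly convex, grows quadratically, and satisfies $\gamma(0)=\gamma'(0)=0$. So $\gamma(\tau)/\tau$ increases strictly from $0$ to $\infty$ on $(0,\infty)$. There is a unique $\tau=\tau(x)>0$ with $\gamma(\tau)=2\delta\tau$. Strict monotonicity and joint continuity show that $\tau$ is continuous on $\{\omega>0\}$.

Put $u=J^{-1}(Jx+\tau\hat v)$. By (2.2) and (3.8),

$$\phi(x,u)=2\delta\|Jx-Ju\|,\qquad\phi(p,u)\le\phi(p,x)-2\delta\tau.\tag{3.9}$$

Also $2\delta\tau\le\phi(x,u)+\phi(u,x)=2\langle x-u,Jx-Ju\rangle$, and so

$$\|x-u\|\ge\delta.\tag{3.10}$$

Define

$$Tx=\begin{cases}J^{-1}\big((1-\omega)Jp+\omega Ju\big)&\text{if }\omega(x)>0,\\p&\text{if }\omega(x)=0.\end{cases}$$

By (3.9), $u$ is bounded on bounded sets. Hence $T$ is continuous, including at points where $\omega=0$. By (3.7), $Tp=p$. Where $\omega>0$, convexity of the squared dual norm gives

$$\phi(p,Tx)\le\omega\,\phi(p,u)\le\phi(p,x)-2\delta\tau(x).$$

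Thus $T$ is quasi-φ-nonexpansive and $F(T)=\{p\}$.

The mapping $J^{-1}$ is uniformly continuous on bounded sets. By (3.10), $\tau$ therefore has a positive lower bound on the part of $\{x:\phi(p,x)\le R\}$ where it is defined. On this invariant set, each application of $T$ either gives $p$ or lowers $\phi(p,\cdot)$ by a fixed amount. So $T^k\equiv p$ there for large $k$, and $T$ is asymptotically regular.

Finally, we count evaluations. Let $\nu(x)$ be the first $i$ with $s_i(x)\le0$, or $L+1$ if there is none. If $\nu(x)=i\le L$, then $\omega(x)=1$ and $\omega_k(x)=0$ for $k>i$. In that case $Tx=u$, and this value depends only on $x$ and $\sigma_1,\dots,\sigma_i$.

Fix the random seed and choose $\sigma$ uniformly. We may assume that the method evaluates $T$ at $y^1,\dots,y^{t-1}$ and outputs $y^t$. Put $\nu_0=0$ and $\nu_k=\max\{\nu_{k-1},\nu(y^k)\}$. By induction on $k$, for $i\le L$ the event $\{\nu_k=i\}$ depends only on $\sigma_1,\dots,\sigma_i$. On this event, so does $y^{k+1}$.

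Condition on such an event and on these signs. The remaining signs are independent and uniform. For $i'>i$, given all signs before $\sigma_{i'}$, the inequality $s_{i'}(y^{k+1})>0$ has probability at most $1/2$. Therefore

$$\mathbb P(\nu_{k+1}-\nu_k>j)\le2^{-j},\qquad j\ge0.$$

It follows that $\mathbb E\nu_t\le2t$, and so $\mathbb P(\nu_t=L+1)<1/2$. Averaging over the seed, we find one $\sigma$ for which $\nu(y^t)\le L$ with probability at least $1/2$. For such an output, $Ty^t=u$, and (3.9) and (3.10) give the conclusion. □

**Remark 3.7** The mapping just constructed satisfies all the assumptions that [2] places on its mappings. Since $\varepsilon_a(8t)/12\ge\varepsilon_a(8\cdot12^qt)$, Corollary 3.4 and Theorem 3.6 agree up to a factor in the number of evaluations that depends only on $q$. When $\xi_{i,k}\ne0$, a test takes $k_n+1$ applications of each mapping, and we make no optimality claim about this additional cost.

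Now let $C=\ell^2$, $x_0=0$, $f=0$ and $A=0$. With prescribed parameters, the scheme of [2] and the shrinking projection method commute with orthogonal transformations. Apply Theorem 3.6 with $a_d\equiv1$, and conjugate $T$ by an orthogonal transformation that sends $p$ to $\|p\|e_1$. After fewer than $t$ evaluations, the residual exceeds $(8t)^{-1/2}/12$. Yet the solution now belongs to $\mathcal A(a)$ for every profile with $a_0\ge1$. On none of these classes can those methods improve on the order $t^{-1/2}$.

We close with the Hilbert space case, where $\phi(x,y)=\|x-y\|^2$ and $\Pi_\Omega$ is the metric projection.

**Corollary 3.8** *Let $E$ be a Hilbert space, and let $C$, $f$ and $A$ be as in Theorem 3.1. Let $T_1,\dots,T_N:C\to C$ be closed and asymptotically quasi-nonexpansive in the intermediate sense, with $\Omega\ne\emptyset$. Suppose that $x^*=\Pi_\Omega x_0$ satisfies*

$$\operatorname{dist}(x^*-x_0,V_d)\le R(d+1)^{-s},\qquad d\ge0,$$

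*for given $R>0$ and $s\ge0$. Let $\{x_n\}$ be generated as in Corollary 3.4 for this profile, and let $t_n$ be the number of tests through stage $n$. Then $x_n\to x^*$, and*

$$\max_{u\in U_n(x_n)}\|x_n-u\|\le3\varepsilon_n,\qquad\|x_n-x_0\|\le\|x^*-x_0\|+\varepsilon_n,\qquad\varepsilon_n=O\big(t_n^{-s-1/2}\big).$$

*In particular, for quasi-nonexpansive mappings,*

$$\max_i\|x_n-T_ix_n\|+\|x_n-S_{r_n}x_n\|=O\big(t_n^{-s-1/2}\big).$$

*In $\ell^2$ with the coordinate subspaces, no method has a better worst-case order for this residual.*

*Proof* Apply Corollary 3.4 with $q=2$. For $u\in U_n(x_n)$, inequality (3.2) gives $\|x_n-u\|^2\le\varepsilon_n^2+2\varepsilon_n\|x_n-u\|$, which implies the first estimate.

Let $y$ be the point in (3.6) for $p=x^*$. If $y=x_0$, the second estimate is trivial. Otherwise $\langle y-x^*,y-x_0\rangle<\varepsilon_n\|y-x_0\|$, and the Cauchy-Schwarz inequality gives

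$$\|x_n-x_0\|\le\|y-x_0\|\le\|x^*-x_0\|+\varepsilon_n.$$

Finally, $\varepsilon_n=O(2^{-n(s+1/2)})$ and $t_n\le(\kappa+1)2^{n+1}$. Optimality follows from Theorem 3.6. □
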